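# How Random Kinks Separate the Double Descent Peak from the Interpolation Threshold in Univariate ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the double descent curve of one-dimensional ReLU networks with $n$ random hidden neurons whose output weights are fitted to $N$ noisy samples by minimum norm least squares. First, we show that interpolation sets in only at widths of order $N^{3/2}$, and we compute its limiting probability. Second, we find the exact polynomial order of the test error at every polynomial width. The error diverges beyond $n=N^{5/6}$ and equals $N^{1+o(1)}$ on both sides of the interpolation threshold. Its peak lies at widths proportional to $N$ and has height $N^{2/\kappa-1+o(1)}=N^{1.539\ldots}$, where $\sin(\pi\kappa)=\pi\kappa/4$. For uniform inputs and uniform initialization the peak is at $n\sim2N$, where one third of the noise variance is still left in the training residuals.

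## 1. Introduction

According to the double descent picture of Belkin, Hsu, Ma and Mandal [3], the test error of an unregularized network is largest at the width where the network first fits the training data. Making this picture rigorous means answering three questions.

I. **Threshold:** From which width on does the network interpolate?

II. **Peak:** At which width is the test error largest, and how large is it there?

III. **Universality:** Does the error curve agree with that of Gaussian features?

For random ReLU features, precise answers are available when the input dimension tends to infinity [11, 16]. In fixed dimension the curve has, to our knowledge, not been determined. This includes the univariate model with which [3, Figure 3] illustrates the mechanism of double descent.

We answer I–III for that model in Theorems 3.1 and 3.2. Our starting point is the key idea of Heiss, Teichmann and Wutte [9]: the squared norm of the output weights is a curvature penalty, sampled at the random kinks of the network. They let the kinks become dense while the data stay fixed, and obtain a spline. We let kinks and data become dense together. The answers then depend on how the two random point sets interlace.

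### 1.1. The Regression Problem

We observe inputs $x_1,\dots,x_N$ in $K=[-1,1]$, drawn from a density $p$, with labels $y_i=f(x_i)+\varepsilon_i$. The training loss and the excess test error of an estimator $\hat f$ are
$$L=\sum_{i=1}^N\big(\hat f(x_i)-y_i\big)^2,\qquad R=\int_K\big(\hat f(x)-f(x)\big)^2p(x)\,dx .$$
For least squares with $n$ Gaussian features, interpolation begins at $n=N$. For $n<N-1$, noise of variance $\sigma^2$ contributes $\sigma^2n/(N-n-1)$ to the expected error.

### 1.2. A Paradox of Random ReLU Features

Take uniform inputs and draw the first-layer weights and biases uniformly from a symmetric interval. Our theorems give the following, up to factors $N^{o(1)}$ in $R$.

1. At $n=N^{0.9}$ the Gaussian formula predicts $R=N^{-0.1}$. In fact $R=N^{0.4}$.
2. At $n=2N$ there are twice as many parameters as samples. Yet $L/N\to\sigma^2/3$, and $R=N^{1.539\ldots}$.
3. At $n=N^{1.4}$ the network does not interpolate, and at $n=N^{1.6}$ it does. In both cases $R=N$.

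### 1.3. Resolving the Paradox: Chains of Kinks

The network is affine between consecutive kinks. It cannot fit three noisy labels in one such cell, and cells with three inputs disappear only when $n\gg N^{3/2}$.

The test error is driven by a different configuration. Suppose a cell contains exactly one input, at relative position $u$. Fitting that input multiplies an error at the left end of the cell by $(1-u)/u$ and passes it to the right end. Along a chain of such cells these factors multiply.

If a cell has exactly one input with probability $q$, the resulting errors have a tail exponent $\kappa$ given by
$$q\int_0^1\Big(\frac{1-u}{u}\Big)^{\kappa}du=1 .$$
The largest spike then has height $N^{1/\kappa}$ and width $1/N$. Finally, $q$ is largest, namely $1/4$, where kinks and inputs are equally dense.

This heuristic guides our lower bound. For the matching upper bound we estimate the curvature penalty. In its dual form the kinks and the inputs exchange roles, and the same $\kappa$ appears.

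### 1.4. Related Work

- The spline description of wide univariate networks is due to [9] and Williams et al. [18]; see also [12]. These results keep the training set fixed. We use the idea behind them, but none of their limit theorems.
- Mei and Montanari [16] and Hu, Lu and Misiakiewicz [11] compute the error of random features in growing dimension and find the peak at $n=N$. Defilippis, Loureiro and Misiakiewicz [6] prove a dimension-free formula under a concentration assumption on the eigenfunctions, and expect it to hold more broadly. We show that its ridgeless limit can be wrong by a power of $N$. This does not contradict their theorem.
- Holzmüller [10] proves a peak at $n=N$ in any dimension when the feature matrix almost surely has full rank. He verifies this condition for analytic activations. Here it fails: for $n\asymp N$ a constant fraction of the rank is missing.
- Becchetti, Russo and Skorupinski [2] show that $O(N/\vartheta)$ Gaussian neurons suffice to interpolate arbitrary inputs with angular separation $\vartheta$. For random univariate inputs this gives order $N^3$. We obtain the sharp order $N^{3/2}$ and the shape of the transition.
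- Joshi, Vardi and Srebro [13] prove catastrophic overfitting for univariate minimum norm networks of unbounded width with both layers trained. Their mechanism, spikes caused by nearby inputs, underlies our Lemma A.8. At the peak, chains produce polynomially larger errors.
- Peaks can be moved in suitably designed linear models [4, 15]. Here the separation arises from the standard initialization alone.
- The rate $n^{-4}+n/N$ for few knots is classical [19]. Lemma A.1 is a form of the Schoenberg–Whitney criterion [17], and identity (A.2) is the B-spline representation of divided differences [5]. The equation for $\kappa$ is Kesten's equation for random linear recursions [14].

Section 2 introduces the model and Section 3 states the theorems. Section 4 evaluates them for standard initializations and gives a lower bound in higher dimensions. All proofs are in Appendix A.

## 2. Randomized Shallow Networks and Their Kinks

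**Definition 2.1** (RSN, kinks, cells)**.** A *randomized shallow network* (RSN) is a function
$$\mathcal{RN}_w(x)=\sum_{k=1}^n w_k\max(0,b_k+v_kx)$$
with random $(b_k,v_k)$ and trainable $w\in\mathbb R^n$. Its *kinks* are $\xi_k=-b_k/v_k$. A neuron is *inner* if $\xi_k\in K$ and *outer* otherwise. The inner kinks cut $K$ into *cells*.

**Assumption 1** (data)**.** The inputs are i.i.d. with a continuous, strictly positive density $p$ on $K$. The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs. The target $f\in C^2(K)$ is not affine.

**Assumption 2** (first layer)**.** The pairs $(b_k,v_k)$ are i.i.d. and independent of the data, and:

a) $\xi_k$ has a density $g$ that is continuous and strictly positive on $K$;

b) $\sup_{x\in K}\mathbb E\big[|v_k|^s\mid\xi_k=x\big]<\infty$ for every $s\ge-1$;

c) $\mathbb P[b_k>|v_k|]>0$.

Assumption 2 holds if $b_k,v_k$ are i.i.d. uniform on a symmetric interval, with $g=1/4$ on $K$. It also holds if they are i.i.d. centred Gaussian, with $g(x)=1/(\pi(1+x^2))$. Both assumptions are in force except in Proposition 4.1. We write "whp" for "with probability tending to one as $N\to\infty$".

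**Definition 2.2** (minimum norm RSN)**.** Let $\Phi_{ik}=\max(0,b_k+v_kx_i)$. We put $\hat w=\Phi^+y$ and $\hat f=\mathcal{RN}_{\hat w}$.

Thus $\hat w$ is the minimizer of the training loss with the smallest Euclidean norm. It is the limit of gradient flow started at zero. From now on $L$ and $R$ refer to this $\hat f$.

Let $\mathcal S$ be the space of continuous functions on $K$ that are affine on each cell. For $h\in\mathcal S$, let $\Delta_kh$ be the jump of $h'$ at the inner kink $\xi_k$. The next lemma is the finite-width form of the correspondence in [9].

**Lemma 2.3** (weights are curvature)**.** *For inner neurons, $\Delta_k\mathcal{RN}_w=|v_k|w_k$. If $n,N\to\infty$, then whp every $h\in\mathcal S$ equals $\mathcal{RN}_w$ on $K$ for some $w$ with*
$$\|w\|^2\le\sum_{k\text{ inner}}\frac{(\Delta_kh)^2}{v_k^2}+\frac Cn\Big(\max_i|h(x_i)|+\sum_{k\text{ inner}}|\Delta_kh|\Big)^2 .$$

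The proof is in Appendix A.1.

## 3. Main Theorems

When $n/N\to\gamma\in(0,\infty)$, the number of kinks per input near $x$ is
$$\rho_\gamma(x)=\gamma\,g(x)/p(x).$$

### 3.1. Crowded Cells → Interpolation Threshold

**Theorem 3.1** (training loss)**.**

a) *If $n/N\to\gamma\in(0,\infty)$, then in probability*
$$\frac LN\longrightarrow\sigma^2\int_K\frac{p(x)}{1+\rho_\gamma(x)+\rho_\gamma(x)^2}\,dx .$$

b) *If $n/N^{3/2}\to\tau\in[0,\infty]$, then*
$$\mathbb P[L=0]\longrightarrow\exp\Big(-\frac1{\tau^2}\int_K\frac{p(x)^3}{g(x)^2}\,dx\Big).$$

The proof is in Appendix A.2.

### 3.2. Chains of Cells → Test Error

Put
$$q(\gamma)=\max_{x\in K}\frac{\rho_\gamma(x)}{(1+\rho_\gamma(x))^2},\qquad q(0)=q(\infty)=0,$$
and let $\kappa(\gamma)\in(0,1]$ be the unique solution of
$$\frac{\sin(\pi\kappa)}{\pi\kappa}=q(\gamma).$$

**Theorem 3.2** (the double descent curve)**.** *Suppose that $\log n/\log N\to a\in(0,\infty)$ and $n/N\to\gamma\in[0,\infty]$. Then in probability*
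$$\frac{\log R}{\log N}\longrightarrow
\begin{cases}
-4a, & 0<a\le 1/5,\\
a-1, & 1/5\le a\le 4/5,\\
6a-5, & 4/5\le a<1,\\
2/\kappa(\gamma)-1, & a=1,\\
1, & a>1.
\end{cases}$$
*For $a\ge1$, moreover, $\log(n\|\hat w\|^2)/\log N\to3+2/\kappa(\gamma)$ in probability.*

The proof is in Appendix A.3. Since $\rho/(1+\rho)^2\le1/4$, with equality only at $\rho=1$, we can read off the peak.

**Corollary 3.3** (the peak)**.** *The exponent of $R$ is largest exactly when*
$$\min_K p/g\le\gamma\le\max_K p/g .$$
*Its maximal value is $2/\kappa^*-1=1.539\ldots$, where $\kappa^*=0.7876\ldots$ solves $\sin(\pi\kappa)=\pi\kappa/4$. This value does not depend on $p$, $g$, $f$ or $\sigma$.*

## 4. Conclusion and Extensions

The answer to question I is $n\asymp N^{3/2}$. The answer to question II is Corollary 3.3. The answer to question III is negative: the Gaussian exponent is already wrong for $4/5<a<1$. Among the widths with $a\ge1$, the normalized weight norm also has its largest exponent at $n\asymp N$, far below the interpolation threshold.

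### 4.1. Standard Initializations

For uniform inputs and uniform initialization, $\rho_\gamma=\gamma/2$. The interpolation probability at $n\sim\tau N^{3/2}$ tends to $e^{-4/\tau^2}$. In the proportional regime the formulas give:

| $n/N$ | $0.2$ | $1$ | $2$ | $4$ | $20$ |
|---|---|---|---|---|---|
| limit of $L/(N\sigma^2)$ | 0.901 | 0.571 | 0.333 | 0.143 | 0.009 |
| exponent of $R$ | 1.17 | 1.47 | 1.54 | 1.47 | 1.17 |

For uniform inputs and Gaussian initialization, the maximal exponent is attained on the whole range $\pi/2\le\gamma\le\pi$.

### 4.2. Extensions

In higher dimensions we do not determine the whole curve. We can show, however, that divergence at widths $n\ll N$ is not special to dimension one.

**Proposition 4.1.** *Fix $d\ge4$. Let the inputs be uniform on the unit ball of $\mathbb R^d$ and let $(b_k,v_k)$ be standard Gaussian in $\mathbb R^{1+d}$. Let $f$ be bounded and let the noise be as in Assumption 1. If $\log n/\log N\to a\in\big(\frac2{d+1},\frac{d-1}{d+1}\big)$, then for every $\eta>0$, whp,*
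$$R\ge N^{2a-1-\frac4{d+1}-\eta}.$$

The proof is in Appendix A.4. For every $d\ge8$ this bound diverges for a nonempty range of $a<1$. The factors $N^{o(1)}$ in Theorem 3.2 and the full curve for $d\ge2$ are not settled here.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.3 and Standard Facts

Throughout, $c$ and $C$ are positive constants that do not depend on $N$ and may change from line to line.

*Proof of Lemma 2.3.* The slope of $\max(0,b_k+v_kx)$ jumps by $|v_k|$ at $\xi_k$, which gives the first claim.

Given $h$, put $w_k=\Delta_kh/|v_k|$ for the inner neurons. Their total contribution is bounded on $K$ by $2\sum_k|\Delta_kh|$ and differs from $h$ by an affine function. Whp two inputs are at distance at least one. Evaluating there bounds the coefficients of this affine function by $C(\max_i|h(x_i)|+\sum_k|\Delta_kh|)$.

Neurons with $|v_k|<b_k\le B$ are outer and equal $b_k+v_kx$ on $K$. For large $B$ this event has positive probability. Since $\xi_k$ has no atoms, the law of $(b_k,v_k)$ on this event is not carried by a line through the origin. By the law of large numbers, the sum of $(b_k,v_k)^\top(b_k,v_k)$ over these neurons whp has smallest eigenvalue at least $cn$. They therefore represent any function $\alpha_0+\alpha_1x$ with squared weight norm at most $(\alpha_0^2+\alpha_1^2)/(cn)$. ∎

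From now on $\log n/\log N\to a\in(0,\infty)$, and
$$\ell=(\log N)^2/N .$$
We write $X\prec Y$, or $Y\succ X$, if for every $\eta>0$ we have $X\le N^\eta Y$ whp. For a family of such bounds, all members are required to hold simultaneously. We use five standard facts.

**(F1) Counts.** Chernoff's inequality and a union bound over a grid show the following whp. Every interval $I\subset K$ with $|I|\ge\ell/3$ contains between $cN|I|$ and $CN|I|$ inputs. Every interval $I\subset K$ with $|I|\ge(\log N)^2/n$ contains between $cn|I|$ and $Cn|I|$ kinks. Assumption 2b) gives $|v_k|\prec1$ for the inner neurons. Hence $\sum_{\xi_k\in I}v_k^2\prec1+n|I|$ for all intervals $I\subset K$.

**(F2) Spacings.** Let $\nu$ points be i.i.d. with a continuous positive density on $K$. Let $D_0,\dots,D_\nu$ be the probability masses of the intervals into which they cut $K$. These masses are comparable to the lengths of the intervals. They have the law of $(E_j/\sum_iE_i)_j$ for i.i.d. standard exponentials $E_j$. Any $k\le\nu$ of them have joint density
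$$\frac{\nu!}{(\nu-k)!}\Big(1-\sum_l z_l\Big)_+^{\nu-k}\le\prod_{l=1}^k\nu e^{-(\nu-k)z_l}.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, whp the $j$-th smallest point lies within $\nu^{-1/3}$ of the $j/\nu$-quantile, for all $j$.

**(F3) Fractional moments.** Let $X_j\ge0$ and $0<s<1$, and let the event $\mathcal E$ hold whp. If $\mathbb E[1_{\mathcal E}\sum_jX_j^s]\le B$, then $\sum_jX_j\prec B^{1/s}$. This follows from $(\sum X_j)^s\le\sum X_j^s$ and Markov's inequality.

**(F4) Fitted values.** Let $\Pi$ be the orthogonal projection onto the range of $\Phi$, so that $\hat f(x_i)=(\Pi y)_i$. Let $f_{\mathcal S}\in\mathcal S$ agree with $f$ at the endpoints of all cells. Then $\|f-f_{\mathcal S}\|_\infty\prec n^{-2}$ by (F1). By Lemma 2.3, $\Pi$ whp fixes the vector $(f_{\mathcal S}(x_i))_i$. Gaussian tail bounds give $\|\Pi\varepsilon\|^2\prec n$ and $\max_i|(\Pi\varepsilon)_i|\prec1$. Therefore
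$$\sum_i(\hat f-f_{\mathcal S})(x_i)^2\prec Nn^{-4}+n,\qquad\text{and}\qquad\max_i|\hat f(x_i)|\prec1\quad\text{if }a\ge1/4 .$$

**(F5) Small balls.** Let $Z$ be a Gaussian vector with any mean, covariance eigenvalues $\lambda_i$ and $V=\sum_i\lambda_i>0$. Then
$$\mathbb P[\|Z\|^2\le tV]\le e\,\mathbb E\,e^{-\|Z\|^2/(tV)}\le e\prod_i\Big(1+\frac{2\lambda_i}{tV}\Big)^{-1/2}\le e\sqrt t .$$
Apply this to $\hat f-f$, given the inputs and the first layer. We get $R\succ V$ with $V=\int_K\operatorname{Var}_\varepsilon\hat f(x)\,dx$.

### A.2. Proof of Theorem 3.1

Read $K$ from left to right, writing $\mathsf x$ for each input and $\mathsf k$ for each kink. Keep a counter in $\{0,1,2\}$ that starts at $2$. Each $\mathsf x$ lowers it by one unless it is $0$. Each $\mathsf k$ raises it by one unless it is $2$. Let $N_0$ be the number of letters $\mathsf x$ read while the counter is $0$.

**Lemma A.1** (rank)**.** *Almost surely, $\{(h(x_i))_i:h\in\mathcal S\}$ has dimension $N-N_0$.*

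*Proof.* After each letter, consider the functions in $\mathcal S$ that vanish at all inputs read so far. Let $\mathcal V$ be the space of their affine pieces immediately to the right of that letter. Initially $\dim\mathcal V=2$.

An input $x$ replaces $\mathcal V$ by the subspace vanishing at $x$. A kink $\xi$ adds the function $t\mapsto t-\xi$ to $\mathcal V$. By induction, a one-dimensional $\mathcal V$ is spanned by $t\mapsto t-z$, where $z$ is the position of the last letter. All positions are distinct, so $\dim\mathcal V$ equals the counter. Evaluation at the next input is a linear combination of the earlier evaluations exactly when $\mathcal V=\{0\}$. ∎

By Lemma 2.3, $\operatorname{rank}\Phi=N-N_0$ whp.

*Proof of Theorem 3.1a).* We have $L=\|(\mathrm{Id}-\Pi)y\|^2$. By (F4), the signal part of this residual has squared norm $\prec Nn^{-4}$. The squared norm of the noise part is conditionally $\sigma^2\chi^2_{N_0}$. Hence $L/N-\sigma^2N_0/N\to0$ in probability.

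The number $N-N_0$ is the rank of the matrix that evaluates $1$, $t$ and all $(t-\xi_k)_+$ at the inputs. Changing one input or one neuron changes it by at most one. So $\operatorname{Var}N_0\le N+n$ by the Efron–Stein inequality.

It remains to find the limit of $\mathbb EN_0/N$, which is the probability that $x_1$ is read with the counter at $0$. Condition on $x_1=x\in(-1,1)$ and magnify by $N$ around $x$. The other inputs and the kinks converge to independent Poisson processes with intensities $p(x)$ and $\gamma g(x)$. For fixed $m$, the $m$ letters before $x$ thus converge in law to i.i.d. letters with odds $\rho=\rho_\gamma(x)$ in favour of $\mathsf k$.

Two equal consecutive letters determine the counter regardless of the past. The limiting probability that these $m$ letters contain no such pair tends to zero as $m\to\infty$. So the law of the counter converges to the stationary law of the corresponding birth–death chain, which is proportional to $(1,\rho,\rho^2)$. Dominated convergence in $x$ finishes the proof. ∎

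*Proof of Theorem 3.1b).* Given $\Phi$, the vector $y$ has a density. So almost surely $L=0$ if and only if $\operatorname{rank}\Phi=N$. The rank is monotone in $n$, so it suffices to treat $0<\tau<\infty$.

Let $p_j$ be the $p$-masses of the cells. Let $\nu$ be the number of inner kinks, so that $\nu/n\to G=\int_Kg$, and let $Q$ be the quantile function of $g/G$ on $K$. By (F2), whp and uniformly in $j$,
$$p_j=(1+o(1))\,G\,\frac pg\big(Q(j/\nu)\big)\,\frac{E_j}\nu .$$
Since $\mathbb EE_j^3=6$, Chebyshev's inequality gives $n^2\sum_jp_j^3\to6\int_Kp^3/g^2$ in probability. Also $N\max_jp_j\to0$ in probability, by (F1).

Condition on the kinks, and let $W$ count the triples of inputs that share a cell. Its conditional mean satisfies
$$\lambda=\binom N3\sum_jp_j^3\longrightarrow\tau^{-2}\int_Kp^3/g^2 .$$
The indicator of a triple is independent of the family of indicators of all triples disjoint from it. By [1, Theorem 1], $|\mathbb P[W=0]-e^{-\lambda}|$ is therefore at most the sum of $\mathbb E1_T\,\mathbb E1_{T'}$ over intersecting triples plus the sum of $\mathbb E1_T1_{T'}$ over distinct intersecting triples. This is at most
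$$C\Big(N^5\big(\textstyle\sum_jp_j^3\big)^2+N^4\sum_jp_j^4+N^5\sum_jp_j^5\Big)\longrightarrow0 .$$

If $W>0$, then $N_0>0$. Conversely, suppose $N_0>0$. Consider the first input read at $0$ and the last earlier time at which the counter was $2$. From that time up to this input, the word is $\mathsf{xx}(\mathsf{kx})^r\mathsf x$ for some $r\ge0$. If $W=0$, then $r\ge1$, so four inputs lie in three consecutive cells. That has probability at most $CN^4\sum_jp_j^4\to0$. Hence $\mathbb P[N_0=0]-\mathbb P[W=0]\to0$. ∎

### A.3. Proof of Theorem 3.2

Write $\kappa=\kappa(\gamma)$ and note that $\kappa=1$ if $a>1$. We first give the steps and then prove the lemmas.

*Proof of Theorem 3.2.*

- **Step 1.** Lemma A.2 bounds a piecewise linear function in terms of its values at random points. It is used in steps 2 and 4, with the roles of inputs and kinks exchanged.
- **Step 2.** Lemma A.3 gives $n\|\hat w\|^2\prec N^{3+2/\kappa}$ for $a\ge1$.
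- **Step 3.** Lemma A.4 gives $R\prec1+N^{-4}n\|\hat w\|^2$ for $a\ge1$.
- **Step 4.** Lemma A.5 gives $R\prec n^{-4}+n/N+n^6/N^5$ for $a<1$.
- **Step 5.** Lemma A.6 gives $R\succ n^{-4}+n/N$ for $a<1$.
- **Step 6.** Lemma A.7 gives $R\succ N^{6a-5}$ for $2/3<a\le1$, and $R\succ N^{2/\kappa-1}$ for $0<\gamma<\infty$.
- **Step 7.** Lemma A.8 gives $R\succ N$ for $a>1$.

For $a<1$, steps 4–6 give the exponent $\max(-4a,\,a-1,\,6a-5)$. For $a\ge1$, steps 2, 3, 6 and 7 give
$$N^{2/\kappa-1}\prec R\prec1+N^{-4}n\|\hat w\|^2\prec N^{2/\kappa-1}.$$
This proves both remaining claims. ∎

For step 1, fix nodes $t_0<\dots<t_J$ and integers $m_1,\dots,m_J\ge0$. Let $I_j=(t_{j-1},t_j)$ contain $m_j$ random sample points $z$, each with a mark $v\ne0$. Assume that:

- the marked points are independent;
- each relative position $u=(z-t_{j-1})/|I_j|$ has density at most $\Gamma$;
- $\mathbb E[|v|^{-1}\mid z]\le C_0$.

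Call $I_j$ *empty*, *single* or *rigid* according as $m_j=0$, $m_j=1$ or $m_j\ge2$. Let $r_j$ be the number of intervals in the maximal run of single intervals touching $t_j$, with $r_j=0$ if there is none. For continuous $\varphi$ that is affine on each $I_j$, put
$$\|\varphi\|_*^2=\max_j\sum_{z\in I_j}v^2\varphi(z)^2 .$$

**Lemma A.2** (step 1)**.** *There are functions $\Lambda_1,\dots,\Lambda_{J-1}\ge0$ of the marked points with the following properties.*

(i) *Suppose that at each of the two ends, either $\varphi$ vanishes or the outermost interval is rigid. Then some $\tilde\varphi$ of the same form agrees with $\varphi$ at $t_0$, $t_J$ and all sample points, and satisfies $|\tilde\varphi(t_j)|\le\Lambda_j\|\varphi\|_*$ for $0<j<J$.*

(ii) *For $0<s<1$ and $\beta=\Gamma\pi s/\sin(\pi s)$,*
$$\mathbb E\Lambda_j^s\le C\beta^{r_j}(1+m_j+m_{j+1})^{-s/2}.$$
*Here $C$ depends only on $s$, $C_0$ and an upper bound for $\Gamma$.*

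*Proof.* For rigid $I_j$, let $\lambda_j$ be the smallest eigenvalue of $\sum_{z\in I_j}v^2(1-u,u)^\top(1-u,u)$. Then $|\varphi|\le\lambda_j^{-1/2}\|\varphi\|_*$ at both endpoints of $I_j$.

The matrix with rows $(1-u,u)$ and $(1-u',u')$ has determinant $u'-u$ and norm at most $\sqrt2$. So two points contribute a matrix with smallest eigenvalue at least
$$e=\tfrac12\min(|v|,|v'|)^2(u-u')^2,\qquad\text{and}\qquad\mathbb Ee^{-s/2}\le C .$$
Form $\lfloor m_j/2\rfloor$ disjoint pairs. Then $\lambda_j$ is at least the sum of their values $e$. Convexity of $t\mapsto t^{-s/2}$ gives
$$\mathbb E\lambda_j^{-s/2}\le Cm_j^{-s/2}.\tag{A.1}$$

Define $\Lambda_0^-=0$ and
$$\Lambda_j^-=\begin{cases}0,&I_j\text{ empty},\\[2pt] \dfrac1{|v|u}+\dfrac{1-u}u\,\Lambda_{j-1}^-,&I_j\text{ single},\\[6pt] \lambda_j^{-1/2},&I_j\text{ rigid}.\end{cases}$$
Define $\Lambda_j^+$ by the mirrored recursion from the right. If the fuller of $I_j$ and $I_{j+1}$ is rigid, let $\Lambda_j$ be its $\lambda^{-1/2}$. Otherwise put $\Lambda_j=\Lambda_j^-+\Lambda_j^+$.

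(i) Split the nodes into maximal groups $t_i,\dots,t_k$ joined by single intervals, allowing $i=k$. On a single interval, $\varphi(z)=(1-u)\varphi(t_{j-1})+u\varphi(t_j)$. So if $|\varphi(t_j)|\le\Lambda_j^-\|\varphi\|_*$ holds at the first node of a group, it holds throughout the group.

It holds at the first node if $I_i$ is rigid or $\varphi(t_i)=0$. The mirrored statement applies if $I_{k+1}$ is rigid or $\varphi(t_k)=0$. By hypothesis, these cases cover the groups containing $t_0$ and $t_J$.

Every remaining group lies between two empty intervals. For such a group there is a piecewise affine $\chi$ with $\chi(t_i)=1$ that vanishes at all sample points and all nodes outside the group. Subtracting $\varphi(t_i)\chi$ makes the value at $t_i$ zero and affects no other group. Doing this for each remaining group yields $\tilde\varphi$.

(ii) If $I_j$ or $I_{j+1}$ is rigid, use (A.1). Otherwise $1+m_j+m_{j+1}\le3$. Recall that $\int_0^1((1-u)/u)^sdu=\pi s/\sin(\pi s)$. For single $I_i$, independence and subadditivity of $t^s$ therefore give
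$$\mathbb E(\Lambda_i^-)^s\le C+\beta\,\mathbb E(\Lambda_{i-1}^-)^s .$$
Since $\beta\ge\pi s/\sin(\pi s)>1$, iteration gives $\mathbb E(\Lambda_j^-)^s\le C\beta^{r_j}$. The same holds for $\Lambda_j^+$. ∎

**Lemma A.3** (step 2)**.** *If $a\ge1$, then $n\|\hat w\|^2\prec N^{3+2/\kappa}$.*

*Proof.* **The dual problem.** Take the ordered inputs as nodes, so $J=N-1$. Take the kinks between them as sample points, marked by $v_k$. For $0<j<J$, let $B_j$ be the hat function with $B_j(t_j)=1$ and support $[t_{j-1},t_{j+1}]$. Every $h\in\mathcal S$ satisfies
$$\frac{h(t_{j+1})-h(t_j)}{|I_{j+1}|}-\frac{h(t_j)-h(t_{j-1})}{|I_j|}=\sum_kB_j(\xi_k)\,\Delta_kh ,\tag{A.2}$$
as one checks on affine functions and on $(\,\cdot-\xi_k)_+$.

Let $d_j$ be the left side of (A.2) for $h=\hat f$, and put $\Psi_{jk}=|v_k|B_j(\xi_k)$ for inner $k$. The system $\Psi w=d$ is solved by the inner part of $\hat w$. Its minimum norm solution has the form $w^\circ=\Psi^\top\alpha$. That is,
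$$w_k^\circ=|v_k|\,\varphi(\xi_k),\qquad\varphi=\sum_j\alpha_jB_j .$$
Here $\varphi$ vanishes at both ends and $\|\varphi\|_*\le\|w^\circ\|$. Replacing $\varphi$ by $\tilde\varphi$ leaves $w^\circ$ unchanged, so we may assume $|\alpha_j|\le\Lambda_j\|w^\circ\|$. From $\|w^\circ\|^2=\alpha^\top d$ and (F4) we obtain
$$\|w^\circ\|\le\sum_j\Lambda_j|d_j|\prec\sum_j\Lambda_j\big(|I_j|^{-1}+|I_{j+1}|^{-1}\big).\tag{A.3}$$

By (A.2), a function in $\mathcal S$ with slope jumps $|v_k|w_k^\circ$ agrees with $\hat f$ at all inputs after adding an affine function. Minimality of $\hat w$, Lemma 2.3, Cauchy–Schwarz and (F1) now give
$$\|\hat w\|^2\prec\|w^\circ\|^2+1/n .$$

**Runs of single intervals.** Let $\mathcal E_0$ be the quantile event of (F2) for the inputs. Put $D_j=\int_{I_j}p$ and $g_j=\int_{I_j}g$. On $\mathcal E_0$ we have $g_j=(1+o(1))\omega_jD_j$ uniformly in $j$, where the deterministic number $\omega_j$ is the value of $g/p$ at the $j/N$-quantile of $p$.

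Let $T$ be a set of $r\le(\log N)^2+1$ indices. Given the inputs, the probability that $I_j$ is single for all $j\in T$ is at most
$$n^r\prod_{j\in T}g_j\,\Big(1-\sum_{j\in T}g_j\Big)^{n-r}\le\prod_{j\in T}ng_je^{-(n-r)g_j}.$$
Fix an index $i$ and $0\le s<1$. Multiply by $|I_i|^{-s}\le CD_i^{-s}$ and integrate against the density bound in (F2). Each $j\in T\setminus\{i\}$ contributes at most
$$(1+o(1))\frac{Nn\omega_j}{(N+n\omega_j)^2}\le q_N:=(1+o(1))\max_K\frac{Np\cdot ng}{(Np+ng)^2}.$$
The index $i$ contributes at most $CN^s$, because $ng_ie^{-(n-r)g_i}\le1$. Hence
$$\mathbb E\big[1_{\mathcal E_0}\,1\{I_j\text{ single for all }j\in T\}\,|I_i|^{-s}\big]\le CN^sq_N^{\max(r-1,0)}.\tag{A.4}$$

We have $q_N\to q(\gamma)\le1/4$ and $q_N\le CN/n$. Take $s=0$ and apply a union bound. Whp all $r_j$ are at most $(\log N)^2$ if $a=1$, and at most a constant if $a>1$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$.

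Now condition on the inputs and on which interval, if any, contains each kink. This determines $\mathcal E$. On $\mathcal E$, Lemma A.2 applies with $\Gamma=1+o(1)$, by continuity of $g$.

**Case $a=1$.** Fix $0<s<\kappa$. Since $\pi s/\sin(\pi s)$ is strictly increasing, $\beta q_N\le1-c$ for large $N$. At most $r+1$ runs of length $r$ can touch a given node. For $i\in\{j,j+1\}$, Lemma A.2(ii) and (A.4) therefore give
$$\mathbb E\big[1_{\mathcal E}(\Lambda_j/|I_i|)^s\big]\le CN^s\sum_{r\ge0}(r+1)\beta^rq_N^{\max(r-1,0)}\le CN^s .$$
By (A.3) and (F3), $\|w^\circ\|\prec N^{1+1/s}$. Let $s\uparrow\kappa$ and use $n=N^{1+o(1)}$.

**Case $a>1$.** Fix $0<s<1$. On $\mathcal E$ the factor $\beta^{r_j}$ is bounded. Given the inputs, $m_{j+1}$ is binomial, so $(1+m_{j+1})^{-1}$ has mean at most $1/(ng_{j+1})$. By Jensen's inequality and (F2),
$$\mathbb E\big[1_{\mathcal E}(\Lambda_j/|I_j|)^s\big]\le Cn^{-s/2}\,\mathbb E\big[D_j^{-s}D_{j+1}^{-s/2}\big]\le C(N^3/n)^{s/2}.$$
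The same bound holds for $\Lambda_j/|I_{j+1}|$. By (A.3) and (F3), $\|w^\circ\|\prec N^{1/s}(N^3/n)^{1/2}$. Letting $s\uparrow1$ gives $n\|w^\circ\|^2\prec N^5$. ∎

**Lemma A.4** (step 3)**.** *Let $h\in\mathcal S$, and let $x,x'$ lie in the first and last third of an open interval $I\subset K$. Then*
$$\sup_I|h|\le7\max(|h(x)|,|h(x')|)+|I|\sum_{\xi_k\in I}|\Delta_kh| .\tag{A.5}$$
*If $a\ge1/4$, then for all such $I$ with $\ell\le|I|\le C\ell$,*
$$\int_I(\hat f-f)^2\prec\frac1N+\frac{1+n/N}{N^3}\sum_{\xi_k\in I}\hat w_k^2 .\tag{A.6}$$
*If $a\ge1$, then $R\prec1+N^{-4}n\|\hat w\|^2$.*

*Proof.* The chord from $x$ to $x'$ has absolute slope at most $6\max(|h(x)|,|h(x')|)/|I|$. Every slope of $h$ on $I$ differs from the chord slope by at most $\sum_{\xi_k\in I}|\Delta_kh|$. This gives (A.5).

For (A.6), choose $x,x'$ to be inputs, which is possible by (F1). Then use (F4), Cauchy–Schwarz and the bound on $\sum v_k^2$ in (F1). The last claim follows by summing (A.6) over a partition of $K$. ∎

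In steps 4 and 5, the intervals $I_j=(t_{j-1},t_j)$ are the cells. A cell is *long* if $|I_j|\ge\ell$ and *short* otherwise. We condition on the number of inner kinks, which whp lies in $[cn,n]$, and apply (F2) to them.

**Lemma A.5** (step 4)**.** *If $a<1$, then $R\prec n^{-4}+n/N+n^6/N^5$.*

*Proof.* By (F2), any $k$ given cells are all short with probability at most $(Cn\ell)^k$. So for a constant $r_0=r_0(a)$, the following event $\mathcal E$ holds whp:

- the two outermost cells are long;
- no $r_0$ consecutive cells are short;
- every long cell contains at least two inputs.

Let $U$ be the union of the closed short cells that have a short neighbour, and put $M=n^3/N^2$. For $0\le s<1$, (F2) gives
$$\mathbb E\sum_{I_j\subset U}|I_j|^{-s}\le Cn^3\ell^{2-s}\prec MN^s .\tag{A.7}$$

**Outside $U$.** Put $e=\hat f-f_{\mathcal S}$. A long cell contains at least $cN|I_j|$ disjoint pairs of inputs with one input in each outer third. Averaging the square of (A.5) over these pairs gives
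$$|I_j|\sup_{I_j}e^2\le\frac CN\sum_{x_i\in I_j}e(x_i)^2 .$$
A short cell outside $U$ lies between two long cells. The integral of $e^2$ over it is at most the sum of the left sides for these two cells. By (F4),
$$\int_{K\setminus U}(\hat f-f)^2\prec n^{-4}+n/N .$$
If $a<2/3$, then $U$ is whp empty by (A.7), and we are done. Assume $a\ge2/3$.

**Inside $U$.** Let $T=\{k:\xi_k\in U\}$. Extend each component of $U$ by $\ell/2$ on both sides. The resulting intervals have disjoint interiors, have lengths between $\ell$ and $(r_0+1)\ell$, and contain no further kinks. Their number is $\prec M$. So (A.6) gives
$$\int_U(\hat f-f)^2\prec\frac MN+\frac1{N^3}\sum_{k\in T}\hat w_k^2 .\tag{A.8}$$

We bound the last sum by constructing a competitor. Use the inputs as sample points with marks $1$, keeping in each rigid cell only the two inputs with the smallest indices. Then $\|\hat f\|_*\prec1$. Lemma A.2(i) gives $h\in\mathcal S$ with $|h(t_j)|\prec\Lambda_j$ that agrees with $\hat f$ at the kept inputs.

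It follows that $h=\hat f$ on every rigid cell, hence at all inputs and on $K\setminus U$. By (A.5) and (F4), $|h|\prec1$ on the long cells and hence on $K\setminus U$.

Let $v_{(j)}$ be the first-layer weight of the neuron with kink $t_j$. For $I_j\subset U$, put
$$X_j=\frac{(1+\Lambda_{j-1}+\Lambda_j)\,\big(1+|v_{(j-1)}|^{-1}+|v_{(j)}|^{-1}\big)}{|I_j|}.$$
Condition on the kinks and on which cell contains each input. This determines $\mathcal E$, and the two factors in the numerator become independent. On $\mathcal E$ both have bounded $s$-th moments. For the second factor this is Assumption 2b). For the first it is Lemma A.2(ii) with $\Gamma=\max p/\min p$ and $r_j<r_0$. Now (A.7) and (F3), with $s\uparrow1$, give $\sum_jX_j\prec NM$. In the same way, (F2) and (F3) give $\sum_j|I_j|^{-1}\prec n^2$, where the sum runs over all cells.

A kink in $U$ borders a cell in $U$, and its other cell is in $U$ or long. Consequently
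$$\sum_{k\in T}\frac{|\Delta_kh|}{|v_k|}\prec NM,\qquad\sum_{k\text{ inner}}|\Delta_kh|\prec NM+n^2\prec n^2 .$$
For inner $k\notin T$ we have $\Delta_kh=\Delta_k\hat f$. These terms cancel when we compare $\hat w$ with the representation of $h$ from Lemma 2.3. Therefore
$$\sum_{k\in T}\hat w_k^2\prec N^2M^2+n^3 .$$
So the right side of (A.8) is $\prec n^3/N^3+n^6/N^5$. ∎

For the lower bounds, call $t\in K$ *determined* if every function in $\mathcal S$ that vanishes at the inputs also vanishes at $t$. The value $\hat f(t)$ is linear in $y$. If $t$ is determined and $h\in\mathcal S$, the labels $y_i=h(x_i)$ produce the value $h(t)$, on the event of Lemma 2.3. By Cauchy–Schwarz,
$$\operatorname{Var}_\varepsilon\hat f(t)\ge\sigma^2h(t)^2\Big/\sum_ih(x_i)^2 .$$
An affine function $e$ on an interval $I$ with endpoint $t$ satisfies $\int_Ie^2\ge|I|e(t)^2/4$. Thus for a cell $I$ with a determined endpoint $t$, and any $h\in\mathcal S$ with $h(t)\neq0$,
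$$\int_I\operatorname{Var}_\varepsilon\hat f\ge\frac{\sigma^2|I|}4\,\frac{h(t)^2}{\sum_ih(x_i)^2}.\tag{A.9}$$

**Lemma A.6** (step 5)**.** *If $a<1$, then $R\succ n^{-4}+n/N$.*

*Proof.* Choose an interval on which $|f''|\ge c$. The kinks cut it into at most $n+1$ pieces. On a piece of length $z$, every second difference of $\hat f-f$ with step $z/3$ has absolute value at least $cz^2$. The piece therefore contributes at least $cz^5$ to $R$. Convexity gives $R\ge cn^{-4}$.

The expected number of short cells is at most $Cn^2\ell=o(n)$. So whp at least $cn$ kinks lie between two long cells $I,I'$. Such a kink is determined. Its hat function $h\in\mathcal S$ satisfies $\sum_ih(x_i)^2\le CN(|I|+|I'|)$ by (F1). By (A.9), the two cells together contribute at least $c/N$ to $V$. Each cell is counted at most twice, so $V\ge cn/N$, and (F5) applies. ∎

**Lemma A.7** (step 6)**.** *If $2/3<a\le1$, then $R\succ N^{6a-5}$. If $0<\gamma<\infty$, then $R\succ N^{2/\kappa-1}$.*

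*Proof.* Fix $x^*\in K$ and put
$$Z=Np(x^*)+ng(x^*),\qquad q^*=Np(x^*)\,ng(x^*)/Z^2 .$$
Then $cN\le Z\le N^{1+o(1)}$. Let $Y_1,Y_2,\dots$ be independent copies of $(1-u)/u$ with $u$ uniform on $(0,1)$.

**Claim.** *Suppose that $1\le r\le C\log N$ and $A>0$ satisfy, for some fixed $\eta>0$,*
$$(q^*)^{r+2}\,\mathbb P[Y_1\cdots Y_r\ge A]\ge N^{-1+\eta}.\tag{A.10}$$
*Then $R\succ A^2/N$.*

Consider consecutive letters forming the word $\mathsf{xxk}(\mathsf{xk})^r\mathsf k$. They describe the end of a rigid cell, then $r$ single cells, then an empty cell. Call this a *chain* if the empty cell has length at least $1/Z$ and the relative positions in the single cells satisfy $\prod_l(1-u_l)/u_l\ge A$.

Given a chain, let $t$ be the left endpoint of its empty cell. A function in $\mathcal S$ that vanishes at the inputs vanishes on the rigid cell, and then on each single cell in turn. So $t$ is determined. Let $h\in\mathcal S$ be supported on the single cells and the empty cell, with value $1$ at the input of the first single cell and value $0$ at all other inputs. Then
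$$|h(t)|=\frac1{u_1}\prod_{l=2}^r\frac{1-u_l}{u_l}\ge A .$$
By (A.9), $V\ge\sigma^2A^2/(4Z)$. By (F5), the claim follows once we show that a chain exists whp.

Realize inputs and neurons as initial parts of infinite i.i.d. sequences. Take the first $N'$ inputs and the first $n'$ neurons, where $N'$ and $n'$ are independent Poisson variables with means $N-N^{2/3}$ and $n-n^{2/3}$. These give independent Poisson processes of inputs and kinks.

Choose an interval in $K$ of length $1/\log N$ that contains $x^*$. On it, the two intensities are within factors $1\pm\delta_N$ of $Np(x^*)$ and $ng(x^*)$, where $\delta_N\to0$. This interval contains $N^{1-o(1)}$ disjoint windows of length $\ell$.

In one window, consider the types and positions of the first $2r+4$ points, on the event that these points exist. Compare with homogeneous processes of intensities $(1+\delta_N)Np(x^*)$ and $(1+\delta_N)ng(x^*)$. The joint density is at least the homogeneous one multiplied by
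$$\Big(\frac{1-\delta_N}{1+\delta_N}\Big)^{2r+4}=N^{-o(1)}.$$
In the homogeneous model, the types are i.i.d. and independent of the gaps, which are i.i.d. exponential with rate $(1+\delta_N)Z$. The required word has probability $(q^*)^{r+2}$. The $u_l$ are i.i.d. uniform. Independently, the last gap is at least $1/Z$ with probability at least $e^{-2}$. The points fail to fit into the window with probability at most $e^{-c(\log N)^2}$.

By (A.10), the windows therefore contain chains independently, each with probability at least $N^{-1+\eta-o(1)}$. So whp some window contains one. Also, whp $0\le N-N'\le2N^{2/3}$ and $0\le n-n'\le2n^{2/3}$. The remaining inputs and kinks hit the first successful window with probability $O((N^{2/3}+n^{2/3})\ell)=o(1)$. This proves the claim.

**Short chains.** Let $2/3<a\le1$, so that $q^*=N^{a-1+o(1)}$. Take $r=1$ and $A=N^{3a-2-2\eta}$ with $\eta$ small. Since $\mathbb P[Y_1\ge A]=1/(1+A)$, condition (A.10) holds. Letting $\eta\downarrow0$ gives $R\succ N^{6a-5}$.

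**Long chains.** Let $0<\gamma<\infty$ and let $x^*$ attain the maximum defining $q(\gamma)$. Then $q^*\to q(\gamma)$. For $|s|<1$, put
$$\psi(s)=\log\mathbb EY_1^s=\log\frac{\pi s}{\sin(\pi s)}.$$
We have $\psi(\kappa)=-\log q(\gamma)$ and $\mu:=\psi'(\kappa)>0$. Cramér's theorem [7, Section 2.2] states that
$$\mathbb P[Y_1\cdots Y_r\ge e^{r\mu}]=\exp\big(-r(\kappa\mu-\psi(\kappa))+o(r)\big).$$
Take $r=\lfloor(1-2\eta)\log N/(\kappa\mu)\rfloor$ and $A=e^{r\mu}=N^{(1-2\eta)/\kappa+o(1)}$. The left side of (A.10) is then $e^{-r\kappa\mu+o(r)}=N^{-1+2\eta+o(1)}$. Letting $\eta\downarrow0$ gives $R\succ N^{2/\kappa-1}$. ∎

**Lemma A.8** (step 7)**.** *If $a>1$, then $R\succ N$.*

*Proof.* Fix $0<\eta<\min(1,a-1)/5$. Whp there are consecutive inputs $x<x'$ with $x'-x\le N^{-2+\eta}$ whose two neighbouring gaps have length at least $c/N$. Indeed, in (F2) there are of order $N$ disjoint triples of consecutive exponentials. In each, with probability at least $cN^{-1+\eta}$, the outer two exceed $1$ and the middle one is at most a small constant times $N^{-1+\eta}$.

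Take the leftmost such pair. By (F1), each neighbouring gap contains at least two kinks. So any two values at $x,x'$ are attained by a function in $\mathcal S$ that vanishes at all other inputs. It follows that $\hat f$ fits both labels exactly. The pair was selected without the noise, so whp these labels differ by at least $N^{-\eta}$. Hence $\hat f$ has a slope of absolute value $S\ge N^{2-2\eta}$ at some point between $x$ and $x'$.

Let $I\subset K$ be an interval of length $z=N^{-1-5\eta}$ containing this point. We have $nz\ge1$ for large $N$. By (F1) and Lemma A.3, the slope of $\hat f$ varies on $I$ by at most
$$\Big(\sum_{\xi_k\in I}v_k^2\Big)^{1/2}\|\hat w\|\prec\big(zN^5\big)^{1/2}=N^{2-5\eta/2}.$$
So whp $(\hat f-f)'$ has constant sign and absolute value at least $S/2$ on $I$. Therefore $R\ge cS^2z^3\ge cN^{1-19\eta}$. Let $\eta\downarrow0$. ∎

### A.4. Proof of Proposition 4.1

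Write the $k$-th neuron as $|v_k|(\langle z_k,x\rangle-\xi_k)_+$. The direction $z_k$ is uniform on the sphere and independent of $\xi_k$. The density of $\xi_k$ is bounded above and away from zero on $[0,1]$.

A cap of the ball of height $t$ has probability asymptotic to $ct^{(d+1)/2}$ as $t\downarrow0$. Put $H=N^{-2/(d+1)}$ and $\zeta=N^\eta/n$, where
$$0<\eta<\min\Big(a-\frac2{d+1},\ \frac{d-1}{d+1}-a\Big).$$
Then $\zeta=o(H)$.

Let $M_1(z)\ge M_2(z)$ be the two largest values of $\langle z,x_i\rangle$. Call $z$ *good* if $1-M_1(z)\ge H/\log N$ and $M_1(z)-M_2(z)\ge\zeta$. For fixed $z$, the pair $(1-M_1,1-M_2)/H$ converges in law to the first two points of a Poisson process on $(0,\infty)$ with nonatomic mean measure. So $z$ is good whp. By Markov's inequality, whp the good directions have measure at least $1/2$.

By the ε-net theorem [8], whp every half-space of probability at least $C\log N/N$ contains an input. Hence $M_1(z)\ge1-H\log N$ for all $z$. A given input is then the maximizer only for directions of measure at most
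$$\omega=C(H\log N)^{(d-1)/2}=N^{-\frac{d-1}{d+1}+o(1)}.$$
Fix inputs with these two properties.

Call neuron $k$ *grazing* if $z_k$ is good and $M_1(z_k)-\zeta<\xi_k<M_1(z_k)$. The neurons are grazing independently, each with probability at least $c\zeta$. Since $n\zeta\to\infty$, whp one of them is.

The column of $\Phi$ belonging to a grazing neuron is a nonzero multiple of a coordinate vector. The span of the other columns does not depend on neuron $k$ and contains fewer than $n$ coordinate vectors. So the probability that some grazing neuron has its column in the span of the others is at most $n\cdot C\zeta\cdot n\omega\to0$.

Thus whp there is a grazing neuron $h$, with index $k$, whose column is outside the span of the others. Every vector in $\ker\Phi$ then has $k$-th coordinate zero. Hence the labels $y_i=h(x_i)$ produce $\hat f=h$.

The integrated variance $V$ equals $\sigma^2$ times the squared Hilbert–Schmidt norm of the linear map $y\mapsto\hat f$. Therefore
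$$V\ge\sigma^2\frac{\|h\|_{L^2}^2}{\sum_ih(x_i)^2}\ge c\,\frac{(H/\log N)^{2+(d+1)/2}}{\zeta^2}=N^{2a-1-\frac4{d+1}-2\eta+o(1)}.$$
Fact (F5) holds in any dimension, and $\eta$ is arbitrarily small. ∎
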